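# The Error Surface of the XOR Network: Which Transfer Functions Give Finite Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-2-1 XOR network with the logistic transfer function is known to have no local minima with finite weights and positive error. We determine how far this result depends on the transfer function of the hidden nodes, for both the quadratic and the cross-entropy error. It fails for symmetric analytic sigmoids that are arbitrarily close to the logistic function. It also fails, at every width and depth, for GELU, SiLU, Mish and $\tanh x+ax$ with $a>0$. For smooth transfer functions with positive derivative and no affine piece we prove two sharp results. If there is at most one inflection point, then a network with one hidden layer of two or more nodes has a finite local minimum exactly when an explicit function of two variables has a nonzero local maximum. For an isolated local minimum of the 2-2-1 network, three inflection points are necessary, and three can suffice.

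## 1 Introduction

The XOR problem is one of the few learning tasks whose error surface has been analysed completely. Sprinkhuizen-Kuyper and Boers [14], and independently Hamey [6], proved that the network with two hidden nodes has no local minimum with finite weights and positive error. Both built on the work of Lisboa and Perantonis [12]. These results concern the logistic function

$$f(x)=\frac1{1+e^{-x}}$$

and the proof in [14] rests on the identity $f/f'=1+e^x$.

One may hope that this identity is only a convenience, and that any smooth S-shaped function would do. We show that this is false, and we find the condition that replaces the identity. For a hidden transfer function $\sigma$ put

$$\rho(b,p)=\frac{2\sigma(b)-\sigma(b-p)-\sigma(b+p)}{\sigma(b+p)-\sigma(b-p)}$$

Call $\sigma$ *regular* if it is twice continuously differentiable, has $\sigma'>0$, and is affine on no interval. Its number of *inflection points* is the number of sign changes of $\sigma''$. By a *local minimum* we always mean a point with finite weights and positive error, in some neighbourhood of which the error is nowhere smaller. We obtain the following results.

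- For regular $\sigma$ with at most one inflection point and any $h\ge2$, the 2-$h$-1 network has a local minimum if and only if $|\rho|$ has a nonzero local maximum on $p>0$ (conclusion 5.1).
- For $h\ge2$ there are no local minima with $f$, tanh, arctan, erf or softplus (conclusion 3.1). For small $\varepsilon>0$, the sigmoid $(1-\varepsilon)f(x)+\varepsilon f(\varepsilon x)$ gives local minima for every $h$ (conclusion 4.1).
- GELU, SiLU and Mish give local minima in layered networks of every width and depth. So does $\tanh x+ax$ for every $a>0$, although such a linear term is recommended in [9] as a remedy for flat spots (conclusion 4.2).
- For regular $\sigma$ with at most two inflection points, no local minimum of the 2-2-1 network is isolated. With three inflection points there can be one with a positive definite Hessian (conclusions 5.2 and 6.1). The Snake function [16] gives infinitely many (conclusion 6.2).

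All results hold for both error functions of [14], the quadratic error $E$ and the cross-entropy $L$.

Local minima are known for transfer functions with an affine piece, on data that no affine function fits [2, 15]. That mechanism is not available for analytic functions. For such functions, Yun, Sra and Jadbabaie [15] use three collinear patterns. Petzka and Sminchisescu [13] and Ding, Li and Sun [3] obtain local minima of arbitrarily wide networks by constructing suitable targets, and the general theorem in [3] needs at least six patterns when there are two inputs. The strict local minima of narrow networks in [10] also use constructed targets. Here the four patterns and their targets are fixed. Positive results for convex transfer functions, with a different error function, are given in [11].

Two of our techniques are borrowed. Obtaining local minima by duplicating a hidden node goes back to Fukumizu and Amari [5], see also [3, 4, 13]. Using stationarity along a whole set of constant error is a known device, see for example [8].

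## 2 The 2-h-1 XOR network

We number the patterns $(X_1,X_2)=00,01,10,11$ as $1,2,3,4$. As in [14], the desired outputs are $0.1,0.9,0.9,0.1$, and the output unit is logistic. Write $\mathbf 1=(1,1,1,1)$ and $\chi=(1,-1,-1,1)$. The inputs of hidden node $j$ for the four patterns form the vector

$$z^j=(w_{0j},\;w_{0j}+w_{2j},\;w_{0j}+w_{1j},\;w_{0j}+w_{1j}+w_{2j})$$

Choosing the three weights amounts to choosing $z^j$ in $Z=\chi^\perp$. With $\sigma$ applied componentwise, the inputs of the output unit are

$$A=u\mathbf 1+\sum_{j=1}^h v_j\,\sigma(z^j)\tag{2.1}$$

Both errors have the form

$$F(A)=\sum_{i=1}^4\ell(\chi_iA_i)\tag{2.2}$$

For $E$ we have $\ell(x)=\frac12(f(x)-0.1)^2$. For $L$ we have $\ell(x)=-0.1\ln f(x)-0.9\ln(1-f(x))$ minus a constant, chosen so that $\min\ell=0$. With $T=\ln9$, both satisfy:

- **(P1)** $\ell(-T)=0$, and $\ell'(x)$ has the sign of $x+T$.
- **(P2)** $\ell(X)>4\ell(0)$ for some $X>0$.
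- **(P3)** $\ell''(x)>0$ whenever $x\ge-T$ and $\ell(x)\le2\ell(0)$.

For $L$ this follows from $\ell'=f-0.1$. For $E$ we have $\ell(0)=0.08$, $\ell(\infty)=0.405$ and

$$\ell'(x)=G(f(x)),\qquad G(o)=(o-0.1)\,o\,(1-o)\tag{2.3}$$

The derivative $G'(o)=-3o^2+2.2o-0.1$ is positive on $[0.1,\frac23]$. This gives (P3), because $0.1+\sqrt{0.32}<\frac23$.

If $h\ge2$ and $\sigma$ is continuous and not affine, error zero can be reached. Choose $b,p$ with $\sigma(b-p)+\sigma(b+p)\ne2\sigma(b)$. The outputs of two nodes with inputs $(b\mp p,b,b,b\pm p)$ add up to a nonconstant combination of $\mathbf 1$ and $\chi$, from which $A=-T\chi$ is obtained. Such a combination can also be passed through further hidden layers. So the local minima below are not global whenever the first hidden layer has at least two nodes.

We will use the reflected function $\tilde\sigma(x)=-\sigma(-x)$. A node with transfer function $\sigma$, inputs $z$ and weight $v$ contributes the same to $A$ as a node with $\tilde\sigma$, $-z$ and $-v$. Reflection preserves regularity and the number of inflection points, and replaces $\rho(b,p)$ by $-\rho(-b,p)$.

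### 2.1 Some theorems

We use two results from the literature, proved in [1] and [7] respectively.

**Theorem 2.1** *A point where a real analytic function is locally minimal is a Lyapunov stable equilibrium of its gradient descent flow.*

**Theorem 2.2** *Convolution with a Gaussian density does not increase the number of sign changes of a bounded piecewise continuous function.*

## 3 Stationary points

Let $R=\nabla F(A)$, and put $r_i=\chi_iR_i=\ell'(\chi_iA_i)$. The error is positive exactly when $R\neq0$. Define $\varphi(z)=R\cdot\sigma(z)$. A point is stationary if and only if, for all $j$,

$$R\cdot\mathbf 1=0,\qquad\varphi(z^j)=0\tag{3.1}$$

$$v_j\,r_i\,\sigma'(z^j_i)\ \text{ does not depend on } i\tag{3.2}$$

Let $V$ be the span of $\mathbf 1,\sigma(z^1),\dots,\sigma(z^h)$. By (3.1), $R$ is orthogonal to $V$, and in particular $R\cdot A=0$. In the rest of this section $\sigma$ is regular and $\alpha=1/\sigma'$.

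### 3.1 Hidden nodes with a weight equal to zero

Every point that is close enough to a local minimum and has the same vector $A$ is again a local minimum. It therefore satisfies (3.1) and (3.2) with the same $R$.

**Theorem 3.1** *In a local minimum all $v_j\ne0$ and all $r_i>0$. No node has exactly one of $w_{1j},w_{2j}$ equal to zero, and at most one node has both equal to zero.*

**Proof** Suppose $v_j=0$. Varying $z^j$ does not change $A$, so $\varphi$ vanishes on a neighbourhood of $z^j$ in $Z$. Differentiation shows that $r_i\sigma'(z_i)=r_k\sigma'(z_k)$ on this neighbourhood, for all $i,k$. Take $r_i\ne0$ and vary $z_i$ while another component $z_k$ stays fixed. Then $\sigma'$ is constant on an interval, which is excluded.

By (3.2) the $r_i$ are now nonzero and of one sign. If they were negative, (P1) would give $\chi_iA_i<-T$ for all $i$, and so $R\cdot A>0$. Hence they are positive.

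Suppose $w_{2j}=0$, so that $z^j=(a,a,a',a')$, and vary $a'$ slightly. If $w_{1j}\neq0$, the effect on $A$ can be cancelled by adjusting $u$ and $v_j$. If another node $k$ has $w_{2k}=0$, it can be cancelled by adjusting $w_{1k}$, since $v_k\sigma'\ne0$. In either case (3.2) gives $r_1\sigma'(a)=r_4\sigma'(a')$ for all $a'$ in an interval, which is again excluded. The roles of $w_{1j}$ and $w_{2j}$ can be interchanged. ❑

**Theorem 3.2** *In a local minimum let $W$ be the span of $V$ and $R$. Then $v_j\varphi(z)\ge0$ for all $z\in Z$ near $z^j$ with $\sigma(z)\in W$.*

**Proof** Choose a basis of $V$ among $\mathbf 1,\sigma(z^1),\dots,\sigma(z^h)$. Together with $R$ it is a basis of $W$, and it remains one when $z^j$ is replaced by $z$. So small changes of $u$ and the $v_k$ turn the new input of the output unit into $A+sR$, with $s$ small. Let $v_j'$ be the new value of $v_j$. The inner product with $R$ gives $s|R|^2=v_j'\varphi(z)$. A small negative $s$ would lower the error, so $s\ge0$. ❑

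### 3.2 Hidden nodes with both input weights unequal to zero

Call a node *proper* if $w_{1j}w_{2j}\ne0$. By theorem 3.1, a local minimum with $h\ge2$ contains a proper node. Its sorted inputs satisfy

$$x_1<x_2\le x_3<x_4,\qquad x_1+x_4=x_2+x_3\tag{3.3}$$

and $x_1,x_4$ belong to two patterns with the same target. Write $\alpha_i=\alpha(x_i)$ and $y_i=\sigma(x_i)$. By (3.2), the $\alpha_i$ are proportional to the values $r$ of the corresponding patterns. So (3.1) becomes

$$\alpha_1+\alpha_4=\alpha_2+\alpha_3,\qquad\alpha_1y_1+\alpha_4y_4=\alpha_2y_2+\alpha_3y_3\tag{3.4}$$

**Theorem 3.3** *Let $\sigma$ be regular with at most two inflection points. Suppose that (3.3) and (3.4) hold, and put $m=\alpha_2-\alpha_1=\alpha_4-\alpha_3$. Then:*

*(a) $m\ne0$, and $\sigma$ has an inflection point.*

*(b) On a neighbourhood of $[x_2,x_3]$, the function $\alpha$ is strictly increasing if $m>0$ and strictly decreasing if $m<0$.*

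*(c) If $m>0$ and $\sigma$ has only one inflection point, then $\alpha$ is strictly decreasing near $x_1$ or near $x_4$.*

**Proof** Suppose $m\ge0$. From $\alpha\sigma'=1$, (3.3) and (3.4) we get

$$\int_{x_1}^{x_2}(\alpha_1-\alpha)\sigma'\,dx+\int_{x_3}^{x_4}(\alpha-\alpha_4)\sigma'\,dx=\alpha_1(y_2-y_1)-\alpha_4(y_4-y_3)=m(y_3-y_2)\ge0$$

Since $\alpha$ is constant on no interval, either $\alpha<\alpha_1$ somewhere in $(x_1,x_2)$, or $\alpha>\alpha_4$ somewhere in $(x_3,x_4)$. Because $m\geq 0$, we then find $\xi_1\in(x_1,x_2)$ and $\xi_2\in(x_3,x_4)$ where $\alpha'>0$, together with a point $\xi_0$ where $\alpha'<0$. The point $\xi_0$ lies in $(x_1,\xi_1)$ in the first case and in $(\xi_2,x_4)$ in the second.

The function $\alpha'=-\sigma''/\sigma'^2$ changes sign where $\sigma''$ does, so $\sigma$ has an inflection point. A negative value of $\alpha'$ between $\xi_1$ and $\xi_2$ would give three sign changes. Hence $\alpha$ is strictly increasing on $[\xi_1,\xi_2]$. If there is only one sign change, then $\alpha'\le0$ on the side of $\xi_0$ away from this interval, which proves (c).

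For $m\le0$ apply the same argument to $\tilde\sigma$ and $-x_4,-x_3,-x_2,-x_1$. It shows that $\alpha$ is strictly decreasing near $[x_2,x_3]$. For $m=0$ both conclusions would hold, so $m\ne0$. ❑

If $\alpha$ is strictly convex, the first equation of (3.4) already contradicts (3.3). For $f$, tanh, arctan, erf and the softplus function $\ln(1+e^x)$, the function $\alpha$ is a positive multiple of $1+\cosh x$, $\cosh^2x$, $1+x^2$, $e^{x^2}$ and $1+e^{-x}$ respectively.

**Conclusion 3.1** *Let $\sigma$ be regular and $h\ge2$. If $1/\sigma'$ is strictly convex, or if $\sigma$ has no inflection point, then the 2-$h$-1 network has no local minimum. This covers $f$, tanh, arctan, erf and softplus.*

For $\sigma=f$ and $h=2$ this is the absence of local minima proved in [14].

## 4 Local minima with finite weights

### 4.1 A construction

In this section we allow layered networks with $d\geq1$ hidden layers. Every hidden node and the output unit have a bias and are connected to all nodes of the preceding layer. For $0\le\theta<1$ put

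$$n_\theta=(1-\theta,-1,-1,1+\theta),\qquad S=\{A:A_2=A_3\}$$

$$V_\theta=S\cap n_\theta^\perp=\{(b-p,\;b+\theta p,\;b+\theta p,\;b+p):b,p\in\mathbb R\}$$

We will choose weights near which the network cannot leave a half-space $n_\theta\cdot A\ge0$. First we locate a minimum of $F$ on that half-space.

**Theorem 4.1** *Suppose (P1)–(P3) hold and $0<\theta<1$. There is an $A\in V_\theta$ with $A_1<A_4$ and $F(A)>0$, such that $F(A')\ge F(A)$ for all $A'$ near $A$ with $n_\theta\cdot A'\ge0$.*

**Proof** Consider the part of $V_\theta$ where $F\le F(0)=4\ell(0)$. There $A_1,A_4<X$ and $A_2>-X$ by (P1) and (P2). Since $2A_2=(1-\theta)A_1+(1+\theta)A_4$, this part is bounded. So $F$ attains its minimum over $V_\theta$ at some $A$.

The gradient at $A$ lies in $S$ and is orthogonal to $V_\theta$, so $R=c\,n_\theta$. If $c\le0$, then all $\chi_iA_i\le-T$, which gives $n_\theta\cdot A<0$. Hence $c>0$ and $F(A)>0$.

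Since $R_1\ne R_4$, we have $A_1\ne A_4$. Suppose $A_1>A_4$. Interchanging these components gives a vector $B\in S$ with $F(B)=F(A)$ and $n_\theta\cdot B>0$. By (P1), $F$ strictly decreases along the segment from $B$ to $-T\chi$. This segment crosses $V_\theta$, contradicting minimality. So $A_1<A_4$.

We have $-A_2>-T$ and $2\ell(-A_2)\le4\ell(0)$, so $\ell$ is convex near $-A_2$ by (P3). Let $A'$ be as in the statement. Replacing $A_2'$ and $A_3'$ by their mean preserves $n_\theta\cdot A'$ and does not increase $F$. Moving next in the direction $-n_\theta$ until $V_\theta$ is reached does not increase $F$ either, because $n_\theta\cdot\nabla F>0$ near $A$. On $V_\theta$ we have $F\ge F(A)$. ❑

Define the following extension of $\rho=\rho_0$:

$$\rho_\theta(b,p)=\frac{2\sigma(b+\theta p)-\sigma(b-p)-\sigma(b+p)}{\sigma(b+p)-\sigma(b-p)}\tag{4.1}$$

**Theorem 4.2** *Let $\sigma$ be continuous and $\theta_0=0$. Suppose that for $k=1,\dots,d$:*

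- *$\rho_{\theta_{k-1}}$ has a local maximum with value $\theta_k\in(0,1)$ at a point $(b_k,p_k)$ with $p_k>0$;*
- *$\sigma$ is strictly increasing near $[b_k-p_k,b_k+p_k]$ and concave near $\mu_k=b_k+\theta_{k-1}p_k$.*

*Then every layered network with $d$ hidden layers has a local minimum.*

**Proof** Put $\zeta^k=(b_k-p_k,\mu_k,\mu_k,b_k+p_k)\in V_{\theta_{k-1}}$. Let $\zeta^{d+1}$ be the vector given by theorem 4.1 for $\theta_d$. Both $\sigma(\zeta^k)$ and $\zeta^{k+1}$ lie in the plane $V_{\theta_k}$, which contains $\mathbf 1$, and in both the last component exceeds the first. Hence

$$\zeta^{k+1}=\beta_k\mathbf 1+\gamma_k\,\sigma(\zeta^k)\qquad\text{with }\gamma_k>0$$

Give all nodes of the first hidden layer the inputs $\zeta^1\in Z$. Give each node of layer $k+1$ the bias $\beta_k$ and positive incoming weights with sum $\gamma_k$, where layer $d+1$ is the output unit. Then every node of layer $k$ has inputs $\zeta^k$.

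Now perturb all weights slightly. Suppose that a node of layer $k\le d$ has inputs $z$ with $n_{\theta_{k-1}}\cdot z\ge0$. Write $z_1=b-p$ and $z_4=b+p$, so that $\frac12(z_2+z_3)\le b+\theta_{k-1}p$. Concavity, monotonicity and the local maximum give, in this order,

$$\sigma(z_2)+\sigma(z_3)\le2\sigma\!\left(\tfrac{z_2+z_3}2\right)\le2\sigma(b+\theta_{k-1}p)\le(1-\theta_k)\sigma(z_1)+(1+\theta_k)\sigma(z_4)$$

Thus $n_{\theta_k}\cdot\sigma(z)\ge0$. The weights into layer $k+1$ are still positive, and $n_{\theta_k}\cdot\mathbf 1=0$. So if the assumed inequality holds for all nodes of layer $k$, it holds for all nodes of layer $k+1$. It holds in the first layer because $n_0=\chi$. Therefore $n_{\theta_d}\cdot A\ge0$ for all nearby weights, and theorem 4.1 applies. ❑

**Theorem 4.3** *Let $\sigma$ be regular with at most two inflection points. If $|\rho|$ has a nonzero local maximum on $p>0$, then the 2-$h$-1 network has a local minimum for every $h$.*

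**Proof** Passing to $\tilde\sigma$ if necessary, we may assume that $\rho$ has a local maximum $\theta>0$. Since $\sigma$ is strictly increasing, $\theta<1$. At that point the function

$$(1-\theta)\sigma(b-p)+(1+\theta)\sigma(b+p)-2\sigma(b)=\big(\sigma(b+p)-\sigma(b-p)\big)\big(\theta-\rho(b,p)\big)\tag{4.2}$$

vanishes together with its gradient. The latter gives $\alpha(b\pm p)=(1\pm\theta)\alpha(b)$. So $b-p,b,b,b+p$ satisfy (3.3) and (3.4) with $m>0$. By theorem 3.3(b), $\sigma$ is concave near $b$. Now apply theorem 4.2 with $d=1$. ❑

### 4.2 Sigmoids close to the logistic function

Consider

$$\sigma_\varepsilon(x)=(1-\varepsilon)f(x)+\varepsilon f(\varepsilon x),\qquad 0<\varepsilon<1$$

This function is analytic, increases from 0 to 1, and satisfies $\sigma_\varepsilon(-x)=1-\sigma_\varepsilon(x)$. Its only inflection point is $0$. As $\varepsilon\to0$, it converges uniformly to $f$, and so does each derivative to that of $f$.

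Write $\rho=(1-\Gamma)/(1+\Gamma)$, where

$$\Gamma(b,p)=\frac{\sigma_\varepsilon(b+p)-\sigma_\varepsilon(b)}{\sigma_\varepsilon(b)-\sigma_\varepsilon(b-p)}$$

Let $\varepsilon$ be small and $\Lambda=2\ln(1/\varepsilon)$. We minimize $\Gamma$ on $K=\{p>0,\ |b|+p\le1/\varepsilon\}$. At $(b,p)=(\Lambda,2\Lambda)$ the numerator is at most $\varepsilon^2(1+\Lambda/2)$, and the denominator tends to 1. So the subset $K'$ of $K$ where $\Gamma\le\varepsilon^2\Lambda$ is not empty. Three estimates confine it.

- From $|\sigma_\varepsilon''|\le\sigma_\varepsilon'$ we get $\sigma_\varepsilon'(x+p)\ge e^{-p}\sigma_\varepsilon'(x)$, and so $\Gamma\ge e^{-p}$. Hence $p\ge1$ on $K'$.
- For $|x|\le1/\varepsilon$ we have $\sigma_\varepsilon'(x)\ge\varepsilon^2f'(1)>\varepsilon^2/6$, and so $\Gamma\ge\varepsilon^2p/6$. Hence $p\le6\Lambda$ on $K'$.
- If $p\le6\Lambda$ and $|b|+p=1/\varepsilon$, then $|x|\ge\Lambda$ throughout $[b-p,b+p]$. There $\varepsilon^2/6\le\sigma_\varepsilon'\le2\varepsilon^2$, so $\Gamma\ge1/12$. Such a point is not in $K'$.

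Thus $K'$ is a compact subset of the interior of $K$. So $\Gamma$ attains an interior minimum smaller than 1, and theorem 4.3 applies.

The output unit may use $\sigma_\varepsilon$ as well. The form (2.2) and properties (P1) and (P2) remain valid, with a slightly different $T>0$. Property (P3) is a strict inequality on a compact interval. Both this interval and $\ell''$ converge as $\varepsilon\to0$, so (P3) also remains valid.

**Conclusion 4.1** *For all sufficiently small $\varepsilon>0$ and all $h$, the 2-$h$-1 XOR network with hidden transfer function $\sigma_\varepsilon$ has a local minimum. The output unit may use $f$ or $\sigma_\varepsilon$.*

### 4.3 Transfer functions whose slope overshoots

**Theorem 4.4** *Let $\sigma$ be continuously differentiable, $a>0$ and $-\infty\le x_0<x_*<\infty$. Suppose that $\sigma'$ strictly increases on $(x_0,x_*]$, strictly decreases on $[x_*,\infty)$, and tends to $a$ at both ends of $(x_0,\infty)$. Suppose also that $\sigma'-a$ is integrable on $(x_0,\infty)$. Then every layered network has a local minimum.*

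**Proof** Fix $\theta\in[0,1)$. Consider $x=b-p$, $\mu=b+\theta p$ and $y=b+p$, with $p>0$ and $x\ge x_0$. Let $s_-$ and $s_+$ be the means of $\sigma'$ on $[x,\mu]$ and $[\mu,y]$. Both are at least $a$. With $Q=s_-/s_+$ we have

$$\frac{1+\rho_\theta}{1-\rho_\theta}=\frac{1+\theta}{1-\theta}\,Q$$

Now $Q>1$ for $x\ge x_*$. Moreover $Q\to1$ uniformly as $p\to0$, by uniform continuity of $\sigma'$, and as $p\to\infty$, by integrability. Also $Q\to1$ as $|b|\to\infty$ with $p$ bounded. So $Q$ attains a maximum larger than 1.

Consider a point where it does. If $\sigma'(y)\ge\sigma'(\mu)$, then $\mu<x_*$ and $s_+\ge\sigma'(\mu)\ge s_-$, which is impossible. So $\partial s_+/\partial b<0$. Increasing $b$ is always allowed, so maximality forces $\partial s_-/\partial b<0$, that is, $\sigma'(x)>\sigma'(\mu)$. It follows that $x>x_0$ and $\mu>x_*$.

Thus $\rho_\theta$ has an interior maximum with value in $(\theta,1)$, and $\sigma$ is concave near $\mu$. Starting from $\theta_0=0$, this supplies the hypotheses of theorem 4.2 for any $d$. ❑

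For $f(x)+ax$ and $\tanh x+ax$ take $x_0=-\infty$ and $x_*=0$. The functions in table 1 satisfy $\sigma'(0)<1$, and $\sigma'(x)\to1$ and $\sigma(x)-x\to0$ as $x\to\infty$. Here $\Phi$ is the standard normal distribution function and $t=e^x$.

**Table 1: Three transfer functions whose slope overshoots**

| Name | $\sigma(x)$ | $\sigma'(0)$ | For $x\ge0$, $\sigma''$ has the sign of |
|---|---|---|---|
| GELU | $x\Phi(x)$ | $1/2$ | $2-x^2$ |
| SiLU | $xf(x)$ | $1/2$ | $2-x\tanh(x/2)$ |
| Mish | $x\tanh\ln(1+t)=x-\dfrac{2x}{t^2+2t+2}$ | $3/5$ | $1-x+\dfrac{3t^2+10t+6}{2t^3+3t^2-2t-2}$ |

Each expression in the last column is positive at $0$ and strictly decreases to $-\infty$. (For Mish, divide the numerator and denominator by $t^2$.) So on $[0,\infty)$ the slope rises through 1 at some $x_0>0$, reaches a single maximum, and then decreases to 1. Theorem 4.4 applies with $a=1$.

**Conclusion 4.2** *With GELU, SiLU, Mish, $f(x)+ax$ or $\tanh x+ax$, where $a>0$, the layered XOR network has a local minimum for every depth and all widths.*

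This conclusion extends to two other common errors. A linear output unit with quadratic error gives $\ell(x)=\frac12(x+T)^2$ for some $T>0$ after a shift of $u$, and this satisfies (P1)–(P3). Cross-entropy with targets 0 and 1 gives $\ell(x)=\ln(1+e^x)$. The proof of theorem 4.1 then simplifies: $c>0$ follows from $\ell'>0$, and $A_1<A_4$ follows from $R_1<R_4$ and convexity.

## 5 Transfer functions with at most two inflection points

We now prove a converse of theorem 4.3. In this section $\sigma$ is regular with at most two inflection points, $h\ge2$, and a local minimum of the 2-$h$-1 network is given.

There is a proper node. By theorem 3.3, the four numbers $r_i$ depend strictly monotonically on the inputs of any proper node. They are therefore not all equal. By (3.2) no node has constant inputs, so by theorem 3.1 all nodes are proper.

The error is unchanged if we interchange $X_1$ and $X_2$. It is also unchanged if we replace $X_1$ by $1-X_1$ and negate $u$ and all $v_j$. These operations generate the eight symmetries of the square of patterns. The smallest and largest $r_i$ lie at opposite corners, so we may assume

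$$0<r_1<r_2\le r_3<r_4,\qquad r_1+r_4=r_2+r_3\tag{5.1}$$

Each node then has a sign $\eta_j=\pm1$ such that the components of $\eta_jz^j$ are ordered exactly as those of $r$. By theorem 3.3(b), $\eta_j\sigma$ is strictly concave near $z^j_2$ and $z^j_3$. Call the node *rising* if $\eta_jv_j>0$.

**Theorem 5.1** *If all nodes are rising, then $r_2=r_3$ and $\dim V=2$.*

**Proof** Suppose $r_2<r_3$. Then $A_1<A_2<A_3<A_4$. For $L$, convexity gives $r_2=\ell'(-A_2)>\ell'(-A_3)=r_3$, a contradiction.

For $E$, put $o_i=f(A_i)$. By (2.3),

$$r=\big(G(o_1),\,G(1-o_2),\,G(1-o_3),\,G(o_4)\big)$$

and $0.1<o_1<o_2<o_3<0.9$. Since $G$ increases on $[0.1,\frac23]$, the inequality $r_2<r_3$ forces $o_2<\frac13$. Then

$$r_4=r_2+r_3-r_1>2G(1-o_2)-G(o_2)=o_2(1-o_2)(1.9-3o_2)\ge0.144$$

The last step holds because the product is log-concave on $[0.1,\frac13]$, with values $0.144$ and $0.2$ at the ends. But $G(o)\le0.9\,o^2(1-o)\le\frac2{15}<0.144$ on $[0,1]$, a contradiction.

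So $r_2=r_3$. Then $R$ and all $z^j$ lie in $S$. The space $V$ contains $\mathbf 1$ and a nonconstant vector, so it equals the plane $S\cap R^\perp$. ❑

### 5.1 Case I: at most one inflection point

We show that every node is rising. Fix a node with inputs $z$ and weight $v$. Describing it with $\tilde\sigma$ if necessary, we may assume $\eta=1$.

Put $y=\sigma(z)$ and $\psi=\sigma^{-1}$, so that $\psi'=\alpha\circ\psi$. By theorem 3.3, $\psi$ is strictly convex near $y_2$ and $y_3$, and strictly concave near one of $y_1,y_4$. Let $k\in\{1,4\}$ be the other index. For small $s$ define

$$y(s)=y+s(y-y_k\mathbf 1),\qquad\Delta(s)=\chi\cdot\psi(y(s))$$

We have $\Delta(0)=0$ because $z\in Z$, and $\Delta'(0)=0$ by (3.4). Term $k$ of $\Delta$ is constant, and the other three terms are strictly concave. Hence $\Delta(s)<0$ for small $s\ne0$.

Increase component $k$ of $\psi(y(s))$ by $-\Delta(s)$. Since $\chi_k=1$, the result lies in $Z$. Use it as the new input vector of the node, and replace $v$ by $v/(1+s)$ and $u$ by $u+vsy_k/(1+s)$. Then only component $k$ of $A$ changes, by a small amount with the sign of $v$. As $R_k>0$, the error would decrease if $v<0$. So the node is rising.

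By theorem 5.1 and (5.1), $R=c\,n_\theta$ with $c>0$ and $0<\theta<1$. Every node has inputs $z^j=(b_j-p_j,b_j,b_j,b_j+p_j)$ with $v_jp_j>0$. The space $W$ of theorem 3.2 is $S$. That theorem and (4.2) give

$$v_j\big(\sigma(b+p)-\sigma(b-p)\big)\big(\theta-\rho(b,p)\big)\ge0$$

near $(b_j,p_j)$, with equality at that point by (3.1). So $\rho$ has the local maximum $\theta$ there. Since $\rho(b,-p)=-\rho(b,p)$, the function $|\rho|$ has this local maximum at $(b_j,|p_j|)$. Together with theorem 4.3 this gives:

**Conclusion 5.1** *Let $\sigma$ be regular with at most one inflection point, and let $h\ge2$. The 2-$h$-1 XOR network has a local minimum if and only if $|\rho|$ has a nonzero local maximum on $p>0$. In every local minimum, each hidden node has $|w_{1j}|=|w_{2j}|=p$ and sorted inputs $b-p,b,b,b+p$, for some such local maximum $(b,p)$.*

### 5.2 Case II: two inflection points

We have $2\le\dim V\le3$. Suppose $\dim V=3$, so that $W=\mathbb R^4$ in theorem 3.2. Consider

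$$\varphi\big(z^j+s(0,1,-1,0)\big)=\text{constant}-r_2\,\sigma(z^j_2+s)-r_3\,\sigma(z^j_3-s)$$

By (3.1) and (3.2), this function and its derivative vanish at $s=0$. After multiplication by $\eta_j$ it is strictly convex, so it has the sign of $\eta_j$ for small $s\ne0$. By theorem 3.2 every node is rising. Theorem 5.1 then gives $\dim V=2$, a contradiction.

So $\dim V=2$ in both cases. The $h+1\ge3$ vectors spanning $V$ therefore satisfy a linear relation, which involves some $\sigma(z^j)$. Moving $u,v_1,\dots,v_h$ along this relation keeps $A$ fixed and leads to $v_j=0$. By theorem 3.1 that point is not a local minimum.

**Conclusion 5.2** *Let $\sigma$ be regular with at most two inflection points, and let $h\ge2$. Every local minimum of the 2-$h$-1 network lies on a straight line of constant error, and this line contains a point that is not a local minimum. In particular no local minimum is isolated.*

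## 6 Isolated local minima

The next construction uses two hidden nodes that are mirror images of each other.

**Theorem 6.1** *Let $z\in Z$, and let $\sigma$ be twice continuously differentiable near the components of $z$. Suppose that for some $s_1>s_2>0$ and $\kappa>0$:*

- *$\sigma'(z_1)=\sigma'(z_2)=s_1$ and $\sigma'(z_3)=\sigma'(z_4)=s_2$;*
- *$\sigma(z_2)-\sigma(z_1)=\kappa s_1$ and $\sigma(z_4)-\sigma(z_3)=\kappa s_2$;*
- *$\sigma''(z_1)>0$, $\sigma''(z_2)<0$, $\sigma''(z_3)<0$ and $\sigma''(z_4)\ge0$;*
- *$\sigma(z_1)+\sigma(z_2)\ne\sigma(z_3)+\sigma(z_4)$.*

*Then the 2-2-1 network has a local minimum with positive definite Hessian.*

**Proof** Let $g(t)=\ell(-ts_1)+\ell(ts_2)$. We have $g'(0)<0$, and $g$ increases for $t\ge T/s_1$. So $g$ attains its minimum over $[0,\infty)$ at some $t>0$. There

$$s_1\ell'(-ts_1)=s_2\ell'(ts_2)=c>0,\qquad g(t)<2\ell(0)\tag{6.1}$$

Take $z^1=z$, $z^2=(z_2,z_1,z_4,z_3)$, $u=0$ and $v_1=-v_2=t/\kappa$. Then

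$$A=t\,(-s_1,\,s_1,\,-s_2,\,s_2),\qquad R=c\left(\tfrac1{s_1},\,-\tfrac1{s_1},\,-\tfrac1{s_2},\,\tfrac1{s_2}\right)$$

So (3.1) and (3.2) hold, and the error is $2g(t)>0$.

Consider a direction $(\delta u,\delta v_1,\delta v_2,\delta z^1,\delta z^2)$, and let $\delta A$ be the derivative of $A$ in this direction. The second derivative of the error is

$$\sum_i\ell''(\chi_iA_i)\,(\delta A_i)^2+\sum_j\sum_i v_jR_i\,\sigma''(z^j_i)\,(\delta z^j_i)^2\tag{6.2}$$

The mixed terms are $2c\,\delta v_j\,\chi\cdot\delta z^j$, and they vanish because $\delta z^j\in Z$.

The coefficients in the first sum are positive by (6.1) and (P3). For each $j$, three coefficients in the second sum are positive and the fourth is nonnegative. A vector in $Z$ with three zero components is zero. So (6.2) is nonnegative, and it vanishes only if $\delta z^1=\delta z^2=0$ and

$$\delta u\,\mathbf 1+\delta v_1\,\sigma(z^1)+\delta v_2\,\sigma(z^2)=0$$

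The nonzero vector $\sigma(z^1)-\sigma(z^2)$ changes sign under the permutation $(1\,2)(3\,4)$. The vectors $\mathbf 1$ and $\sigma(z^1)+\sigma(z^2)$ are fixed by it, and are independent by the last hypothesis. Hence $\delta u=\delta v_1=\delta v_2=0$. ❑

### 6.1 Three inflection points

Let $\sigma_0'$ be the piecewise linear function through the points

$$(-6,0),\ (3,9),\ (10,2),\ (11,10),\ (13,4),\ (15,4),\ (16,0)$$

and zero outside $[-6,16]$. Let $\sigma_0$ be its integral, and take $z=(0,6,8,14)$. The slopes at these points are $6,6,4,4$, and the second derivatives are $1,-1,-1,0$. The two increments are $45$ and $30$. So theorem 6.1 applies with $\kappa=7.5$.

Let $\sigma$ be the convolution of $\sigma_0$ with a centred Gaussian density of small variance. It is bounded, analytic and regular. By theorem 2.2 it has at most three inflection points. As the variance tends to zero, $\sigma$ converges to $\sigma_0$ with two derivatives near the four points $z_i$. A minimum with positive definite Hessian persists under such a perturbation, and its error stays positive. By conclusion 5.2 the number of inflection points is then exactly three.

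**Conclusion 6.1** *There is a bounded analytic regular transfer function with exactly three inflection points for which the 2-2-1 XOR network has a local minimum with positive definite Hessian. So the number two in conclusion 5.2 is best possible.*

### 6.2 The Snake function

Let $\sigma(x)=x+a\cos x$ with $a>0$. For $a=1$ this is the Snake function $x+\sin^2x$ of [16], up to affine changes of input and output that the weights absorb.

The equation $\tan\tau=\tau$ has infinitely many positive solutions with $\cos\tau<0$. Take one so large that $s=-a\cos\tau=a/\sqrt{1+\tau^2}<1$, and put

$$z=\left(\tfrac\pi2-\tau,\ \tfrac\pi2+\tau,\ -\tfrac\pi2-\tau,\ -\tfrac\pi2+\tau\right)$$

The slopes are $1+s,\,1+s,\,1-s,\,1-s$. Since $a\sin\tau=-s\tau$, the increments are $2\tau(1+s)$ and $2\tau(1-s)$, and the vector of second derivatives is $s\tau\chi$. The two sums in the last hypothesis of theorem 6.1 are $\pi$ and $-\pi$. So the theorem applies with $\kappa=2\tau$.

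By (6.1) the error of this minimum is less than $4\ell(0)$. It tends to $4\ell(0)$ as $\tau\to\infty$, because $s\to0$, $t\le T$, and $\ell(-t)+\ell(t)\ge2\ell(0)$ for both errors.

**Conclusion 6.2** *For every $a>0$, the 2-2-1 XOR network with transfer function $x+a\cos x$ has local minima with positive definite Hessian at infinitely many different error levels.*

## 7 Conclusions

The absence of finite local minima for the XOR problem does not follow from the S-shape of the logistic function. It holds for every regular transfer function with $1/\sigma'$ strictly convex, but an arbitrarily small change of $f$ within the symmetric analytic sigmoids destroys it.

For regular functions with at most one inflection point, the function $\rho$ decides the question. The answer is the same for $E$ and $L$ and for all $h\ge2$, so adding hidden nodes does not remove the local minima. With at most two inflection points, a local minimum of such a network can always be left along a line of constant error. With three, the 2-2-1 network can have isolated ones.

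The transfer functions in conclusions 4.1, 4.2, 6.1 and 6.2 are analytic. By theorem 2.1, gradient flow started near one of these local minima stays in a neighbourhood where the error is at least that of the minimum. So gradient flow fails to approach error zero with positive probability, for every initial distribution with a positive density.

We have not proved a necessary and sufficient condition for nonmonotone transfer functions or for those with several inflection points. Points with infinite weights have not been considered.
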